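# A SHORT PROOF OF THE CRITICAL INDEX THEOREM FOR NEAREST POINT PROBLEMS ON SIMPLICIAL CONES

Claude

*Autonomous unpublished manuscript*

The critical index theorem of Murty and Fathi gives a sufficient condition for a generator of a simplicial cone to have a positive coefficient in the point of the cone nearest to a given point. We prove it by expanding one inner product. The proof applies to every linear complementarity problem with a positive definite matrix, symmetric or not. For nearest point problems, we also obtain a sharp lower bound on the coefficient and give a complete verification of the critical index algorithm.

*Key words:* Critical Index, Nearest Point, Simplicial Cone, Linear Complementarity Problem, Positive Definite Matrix.

## 1. Introduction

Let $A$ be a real matrix with linearly independent columns $A_1,\dots,A_n\in\mathbb R^m$, and let $b\in\mathbb R^m$. The *nearest point problem* $[A;b]$ asks for the point $Az^*$ of the closed cone $\{Az: z\ge0\}$ at least Euclidean distance from $b$. An index $j$ is *critical* if $z_j^*>0$.

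Put $M=A^TA$ and $q=-A^Tb$. Then $M$ is positive definite, and the gradient of $\frac12\|b-Az\|^2$ is

$$w=Mz+q=-A^T(b-Az). \tag{1}$$

Any coordinate of $z^*$ can be increased without losing feasibility, and a positive coordinate can also be decreased. Neither move can lower the distance, so the gradient $w^*$ at $z^*$ has $w_i^*\ge0$, with equality when $z_i^*>0$. Thus $(w^*,z^*)$ solves the *linear complementarity problem* $(q,M)$:

$$w^*=Mz^*+q,\qquad w^*\ge0,\qquad z^*\ge0,\qquad z^{*T}w^*=0. \tag{2}$$

Murty and Fathi [9, Theorem 1], working with $m=n$, proved the following result and based an algorithm for $[A;b]$ on it.

**Critical index theorem.** *Let $\bar x$ be a point of the cone with $\bar x^T(b-\bar x)=0$. If $A_j^T(b-\bar x)>0$, while $A_i^T(b-\bar x)\le0$ for every $i\ne j$, then $j$ is critical.*

Their proof is geometric. The optimality conditions show that $\bar x$ is not the nearest point, which therefore lies inside the ball with center $b$ and radius $\|b-\bar x\|$. A second lemma uses the tangent hyperplane at $\bar x$ to separate this open ball from the facet opposite $A_j$. Accounts of the method appear in [8, Chapter 7] and [4]. For related algorithms on more general polyhedral cones see [1, 5].

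We show that the ball, the hyperplane, the facet and the separation lemma can all be omitted: the theorem follows from (2) in one line. The calculation itself is classical. It is the usual proof that (2) has at most one solution [3, Chapter 3], and similar calculations give error bounds [6]. Our observation is that it also proves the critical index theorem.

Two older results are close in spirit. Theil and van de Panne [11] look for a binding constraint of a quadratic program among the constraints violated by a trial solution, and Boot [2] derived their rules from the Kuhn–Tucker conditions. For complementary basic solutions of problems with a $P$-matrix, a version of the theorem underlies the finiteness of Murty's least-index method [7]; see also [10]. The point $\bar x$ above need not come from a complementary basic solution, and Section 3 shows that this difference matters.

The proof is in Section 2.2 and uses only (1) and (2). The rest of Section 2 treats its consequences and the algorithm.

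## 2. A new proof

### 2.1. Definitions and notation

A real square matrix $M$ is called *positive definite* if $d^TMd>0$ for all $d\neq0$. Symmetry is not required.

For the problem $[A;b]$ and a nonempty set $S$ of indices, let $\operatorname{Pos}(S)$ be the cone generated by $\{A_i:i\in S\}$, and let $b(S)$ be the orthogonal projection of $b$ onto the span of these vectors. Let $\rho$ be the distance from $b$ to the union of the $n$ rays $\operatorname{Pos}(\{i\})$. Following [9], write

$$N(\bar x)=\{i: A_i^T(b-\bar x)>0\}.$$

### 2.2. The theorem and some consequences

**Theorem 1.** *Let $M$ be positive definite and let $(w^*,z^*)$ satisfy (2). Suppose that $z\ge0$, $w=Mz+q$ and $z^Tw=0$. If $w_j$ is the only negative coordinate of $w$, then $z_j^*>0$.*

**Proof.** Since $w_j<0\le w_j^*$, we have $z\ne z^*$. Hence

$$0<(z-z^*)^TM(z-z^*)=(z-z^*)^T(w-w^*)=-z^Tw^*-z^{*T}w\le -z_j^*w_j, \tag{3}$$

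the last step holding because $z^Tw^*\ge0$ and $z_i^*w_i\ge0$ for $i\ne j$. So $z_j^*>0$. ∎

For $\bar x=Az$, formula (1) gives $w_i=-A_i^T(b-\bar x)$ and $z^Tw=-\bar x^T(b-\bar x)$. The hypotheses of Theorem 1 are then exactly those of the critical index theorem, **whose proof is therefore complete**.

If instead $w$ has no negative coordinate, the same expansion gives $(z-z^*)^TM(z-z^*)\le0$, so $z=z^*$. This is the uniqueness argument mentioned in Section 1. It shows that the nearest point is unique, and that

$$\bar x=Az,\quad z\ge0,\quad \bar x^T(b-\bar x)=0,\quad N(\bar x)=\emptyset\quad\Longrightarrow\quad z=z^*. \tag{4}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, if $M=(m_{ik})$ is symmetric, then $z_j^*\ge -w_j/m_{jj}$. In particular, under the hypotheses of the critical index theorem,*

$$z_j^*\ge A_j^T(b-\bar x)/\|A_j\|^2 .$$

**Proof.** Put $d=z^*-z$. Then $0<-w_j\le w_j^*-w_j=(Md)_j$. The Cauchy–Schwarz inequality for the inner product defined by $M$, followed by (3), gives

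$$w_j^2\le m_{jj}\,d^TMd\le -m_{jj}z_j^*w_j.$$

Divide by $-m_{jj}w_j>0$. ∎

The next two lemmas are needed only for the algorithm. They correspond to Lemma 1 of [9] and to the case of Lemma 6 of [9] that the algorithm uses.

**Lemma 1.** *Let $j$ be critical for $[A;b]$, and let $P$ be the orthogonal projector onto $A_j^\perp$. Let $\bar A$ have the columns $PA_i$, $i\ne j$. Then $\xi=(z_i^*)_{i\ne j}$ is the optimal coefficient vector for $[\bar A;Pb]$, and*

$$z_j^*=A_j^T\Big(b-\sum_{i\ne j}\xi_iA_i\Big)\Big/\|A_j\|^2. \tag{5}$$

**Proof.** The columns of $\bar A$ are independent, because the kernel of $P$ is spanned by $A_j$. Let $r=b-Az^*$. Since $z_j^*>0$, (1) and (2) give $A_j^Tr=0$, which is (5). Hence $r=Pr=Pb-\bar A\xi$, and $(PA_i)^Tr=A_i^Tr=-w_i^*$. These inner products are nonpositive and vanish whenever $\xi_i>0$. So $\xi$ is optimal by (4), applied to $[\bar A;Pb]$. ∎

**Lemma 2.** *Suppose that $\bar x\ne0$, $\bar x^T(b-\bar x)=0$, $\|b-\bar x\|\le\rho$ and $g\in N(\bar x)$. Then the orthogonal projection of $b$ onto the span of $\bar x$ and $A_g$ is a positive combination of these two vectors, and it is strictly nearer to $b$ than $\bar x$ is.*

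**Proof.** The vector $b-\bar x$ is orthogonal to $\bar x\ne0$ but not to $A_g$, so $\bar x$ and $A_g$ are independent. Let $y=\lambda\bar x+\mu A_g$ be the point nearest to $b$ in the cone they generate. The critical index theorem, applied to this cone at $\bar x$, gives $\mu>0$. Thus $y\ne\bar x$, and by uniqueness $\|b-y\|<\|b-\bar x\|\le\rho$. So $y$ is not on the ray of $A_g$, that is, $\lambda>0$. By (1) and (2) for this cone, $b-y$ is orthogonal to both generators. ∎

### 2.3. Routine for finding a critical index

The following routine is that of Murty and Fathi [9, Section 2.3]. We have only merged their first two-dimensional projection into Step 2.

*Initial step:* Choose an index $l$ and a point $\bar x\in\operatorname{Pos}(\{l\})$ with $\|b-\bar x\|=\rho$. Put $S=\{l\}$.

*Step 1:* If $N(\bar x)=\emptyset$, output $\bar x$ and stop. If $N(\bar x)=\{j\}$, output $j$ and stop. Otherwise continue with Step 3 when $N(\bar x)\subseteq S$, and with Step 2 when $N(\bar x)\not\subseteq S$.

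*Step 2:* Add to $S$ any $g\in N(\bar x)\setminus S$. Move $\bar x$ to the orthogonal projection of $b$ onto the span of $\bar x$ and $A_g$. Return to Step 1.

*Step 3:* If $b(S)\in\operatorname{Pos}(S)$, move $\bar x$ to $b(S)$ and return to Step 1. Otherwise continue with Step 4.

*Step 4:* Move $\bar x$ toward $b(S)$ as far as possible within $\operatorname{Pos}(S)$. Remove from $S$ one index whose coefficient in the new point is zero. Return to Step 3.

**Theorem 2.** *For any problem $[A;b]$ with linearly independent generators, and whatever choices are made, the routine (in exact arithmetic) stops after finitely many steps and outputs the nearest point or a critical index. At most $n$ runs, combined with Lemma 1, solve $[A;b]$.*

**Proof.** If the initial point is $0$, then $A_i^Tb\le0$ for all $i$, and the routine stops at once with the correct answer by (4). Otherwise $\rho<\|b\|$.

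We claim that $\bar x$ stays in $\operatorname{Pos}(S)$ and that $\|b-\bar x\|$ never increases. As long as this holds, $\|b-\bar x\|\le\rho$, so $\bar x\neq0$ and $S\ne\emptyset$. At each arrival at Step 1, $\bar x$ is the orthogonal projection of $b$ onto a subspace, so $\bar x^T(b-\bar x)=0$. By Lemma 2, Step 2 therefore preserves the claim and strictly lowers the distance. Steps 3 and 4 preserve it because they move $\bar x$, within $\operatorname{Pos}(S)$, toward the point nearest to $b$ in a subspace containing $\bar x$. This proves the claim. Any output is then correct by (4) or Theorem 1.

When Step 3 returns to Step 1, we have $\bar x=b(S)$ and so $N(\bar x)\cap S=\emptyset$. The routine next stops or performs Step 2, which lowers the distance. Hence no set $S$ occurs at two such returns, and there are finitely many of them. An infinite run would thus eventually stay in the loop of Steps 1 and 2, or in the loop of Steps 3 and 4. This is impossible, since the first loop enlarges $S$ at every pass and the second shrinks it.

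Finally, each critical index removes one generator by Lemma 1, and (5) recovers its coefficient. ∎

### 2.4. Discussion

The proof of the critical index theorem in [9] is already brief, and it shares with ours the necessary conditions (2) and the signs of the $w_i$. What (3) removes is the comparison of distances, together with the separation argument built on it. This is why symmetry is no longer needed. When $M$ is not symmetric, $Mz+q$ is not the gradient of any function, so there is no distance function as in (1), but (3) holds unchanged. We know of no earlier proof of the theorem in this form, though we have not examined the full texts of [1, 4, 5, 8].

No novelty is claimed for Theorem 2. Its finiteness argument is that of [9, Section 2.4], of the kind used by Wolfe [12], and is included so that the algorithm is fully justified here. The extension to nonsymmetric matrices concerns Theorem 1 and not the routine.

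## 3. Numerical examples

(a) *The bound in Corollary 1 is attained.* Let $A$ be the identity matrix of order 2, and let $b=(1,-1)^T$ and $z=0$. Then $w=(-1,1)^T$ and $z^*=(1,0)^T$, so $z_1^*=-w_1/m_{11}$.

(b) *Theorem 1 can fail for a positive semidefinite $P$-matrix.* Let

$$M=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad q=0,\qquad z=\begin{pmatrix}1\\1\end{pmatrix},\qquad w=Mz=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Every principal minor of $M$ equals 1, and $d^TMd=(d_1-d_2)^2\ge0$. Here $z^Tw=0$ and only $w_2$ is negative, yet $z^*=w^*=0$ solves (2). So the $P$-matrix result recalled in Section 1, in which each product $z_iw_i$ vanishes, does not extend to the weaker hypothesis $z^Tw=0$.
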